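# A SHORT PROOF THAT THE MINIMAL RESIDUAL METHOD CAN BE STRONGER THAN POLYNOMIAL PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faber, Joubert, Knill, and Manteuffel proved that there is a real $4\times4$ matrix for which GMRES(3) converges from every initial vector, although no polynomial preconditioner of degree at most 2 reduces the norm of every residual in one cycle. This paper proves their theorem in a few lines, using a bidiagonal matrix with entries $0,\pm1,2$. The matrix lies at an endpoint of a family introduced by Toh. The only calculation needed is to form its square and cube and evaluate three quadratic forms, and the proof covers both real and complex initial vectors. The same method gives a real example for each restart length $n\ge3$ and an open set of real $4\times4$ examples for $n=3$. A short proof is also given of the companion theorem that the phenomenon cannot occur for upper triangular Toeplitz matrices.

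**Key words.** linear systems, GMRES, ideal GMRES, polynomial preconditioning, stagnation, field of values

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction

Consider a linear system

$$Au=b, \tag{1}$$

where $A\in\mathbb K^{N\times N}$ is nonsingular and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. One cycle of a polynomial iterative method replaces the residual $r$ by $p(A)r$. Here $p$ belongs to the set $\pi_n$ of polynomials over $\mathbb K$ of degree at most $n$ with $p(0)=1$.

The restarted minimal residual method GMRES($n$) [8] chooses $p$ afresh in each cycle so as to minimize the 2-norm $\|p(A)r\|$. Polynomial preconditioning of degree $n-1$ fixes $p(z)=1-zq(z)$ before the residual is known. The best reductions that the two methods can guarantee in one cycle are

$$\psi_{n,\mathbb K}(A)=\sup_{v\in\mathbb K^N,\ \|v\|=1}\ \inf_{p\in\pi_n}\|p(A)v\|,\qquad \varphi_{n,\mathbb K}(A)=\inf_{p\in\pi_n}\|p(A)\|. \tag{2}$$

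These are also called the worst-case and ideal GMRES values. Clearly $\psi_{n,\mathbb K}\le\varphi_{n,\mathbb K}\le1$. If $\psi_{n,\mathbb K}(A)<1$, then GMRES($n$) converges geometrically from every initial vector.

For normal matrices the two values agree [4], [5]. The main theorem of Faber, Joubert, Knill, and Manteuffel [1, §4] is that some nonsingular $A\in\mathbb R^{4\times4}$ satisfies

$$\psi_{3,\mathbb R}(A)<\varphi_{3,\mathbb R}(A)=1. \tag{3}$$

Their construction has six steps. It uses Hadamard products to produce a nonconvex generalized field of values, and then solves a polynomial system, with the help of computer algebra, to find the eigenvalues of $A$.

The closest subsequent work is that of Toh [10], who studied the matrices

$$A(\omega,\varepsilon)=\begin{pmatrix}1&\varepsilon&0&0\\0&-1&\omega/\varepsilon&0\\0&0&1&\varepsilon\\0&0&0&-1\end{pmatrix},\qquad 0<\omega<2,\quad \varepsilon>0; \tag{4}$$

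see also the account in [2, §4]. He determined the optimal polynomial for $\varphi_3$, proved that $\psi_3<\varphi_3$, and showed that $\psi_3/\varphi_3\to0$ as $\varepsilon\to0$. In this range $\varphi_3=4\omega/(4+\omega^2)<1$, so these matrices do not satisfy (3). Deducing (3) by a limit $\omega\to2$ would require the optimal polynomial, an estimate of $\psi_3$ uniform in $\omega$, and a continuity argument. Faber, Liesen, and Tichý gave numerical examples of a gap at higher degrees [2] and general criteria for equality of the two values [3].

The observation of this paper is that at $\omega=2$ none of this analysis is needed. The Hermitian part of $A(2,1)^2$ is semidefinite, so a vector on which GMRES stagnates must lie in its two-dimensional kernel. On that kernel both halves of (3) can be read off. The matrix family is Toh's, and the idea of using a semidefinite form with a two-dimensional kernel is from [1]. The contribution here is the direct argument that results from combining them, which I have not found in the literature, together with its extensions.

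The paper is arranged as follows. Two elementary stagnation tests are proved in §2, and Toeplitz matrices are treated in §3. The main theorem is proved in §4.1, using only §2, and is extended to every $n\ge3$ in §4.2. Perturbations and the scope of the result are discussed in §5. No proof relies on a result from the cited papers.

## 2. General results on convergence

Throughout, $A\in\mathbb K^{N\times N}$ is nonsingular and $^*$ denotes the conjugate transpose. The two tests below are Theorem 2.7 and the easy half of Theorem 2.8 of [1]. We prove them from the definitions.

**LEMMA 2.1.** *We have $\psi_{n,\mathbb K}(A)<1$ if and only if no nonzero $v\in\mathbb K^N$ satisfies*

$$v^*A^kv=0,\qquad 1\le k\le n. \tag{5}$$

*Proof.* If a unit vector $v$ satisfies (5), then $\|p(A)v\|\ge|v^*p(A)v|=1$ for all $p\in\pi_n$. If none does, the continuous function $\max_{1\le k\le n}|v^*A^kv|/\|A^kv\|$ has a positive minimum $\delta$ on the unit sphere. Subtracting from a unit vector $v$ its orthogonal projection on the best $A^kv$ gives a polynomial $p(z)=1-tz^k$ with $\|p(A)v\|^2\le1-\delta^2$. □

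**LEMMA 2.2.** *If $v_1,\dots,v_l\in\mathbb K^N$ are not all zero and $\sum_j v_j^*A^kv_j=0$ for $1\le k\le n$, then $\varphi_{n,\mathbb K}(A)=1$.*

*Proof.* For every $p\in\pi_n$,

$$\sum_j\|v_j\|^2=\sum_jv_j^*p(A)v_j\le\|p(A)\|\sum_j\|v_j\|^2. \qquad\square$$

## 3. Results for Toeplitz matrices

This section reproves the companion theorem of [1, §3], which was obtained there by locating and pairing the roots of Laurent polynomials. The lemma we need is a form of the Fejér–Riesz factorization theorem. Its proof combines two known devices: selecting a spectral factor by an extremal property (cf. [7]), and the rotation and shift of the Schur algorithm (cf. [6]).

**LEMMA 3.1.** *Given $u,w\in\mathbb K^N$, there is $v\in\mathbb K^N$ such that $v^*Tv=u^*Tu+w^*Tw$ for every Toeplitz matrix $T\in\mathbb K^{N\times N}$.*

*Proof.* Consider the matrices $X=[x\ \ y]\in\mathbb K^{N\times2}$ such that

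$$\operatorname{trace}(X^*TX)=u^*Tu+w^*Tw\quad\text{for every Toeplitz }T.$$

They form a nonempty closed set, which is bounded because $I$ is Toeplitz. Choose one that minimizes $\operatorname{trace}(X^*DX)$, where $D=\operatorname{diag}(1,2,\dots,N)$. Multiplying $X$ on the right by a $2\times2$ unitary matrix over $\mathbb K$ changes none of these traces, so we may assume $y_1=0$.

Let $\tilde y=(y_2,\dots,y_N,0)^T$. Then $\tilde y^*T\tilde y=y^*Ty$ for every Toeplitz $T$, while $\tilde y^*D\tilde y=y^*Dy-\|y\|^2$. Minimality forces $y=0$, and we take $v=x$. □

**THEOREM 3.2.** *Let $A$ be unitarily similar over $\mathbb K$ to a nonsingular upper triangular Toeplitz matrix. Then, for every $n\ge1$, $\psi_{n,\mathbb K}(A)<1$ if and only if $\varphi_{n,\mathbb K}(A)<1$.*

*Proof.* Since $\psi\le\varphi$, only the forward implication needs proof. Both values are invariant under unitary similarity, so we may take $A$ itself to be upper triangular and Toeplitz. Then $I,A,\dots,A^n$ are all Toeplitz. Applying Lemma 3.1 to $\sqrt t\,u$ and $\sqrt{1-t}\,w$, for unit vectors $u,w$ and $0\le t\le1$, shows that the compact set

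$$F=\{(v^*Av,\dots,v^*A^nv)^T:\ v\in\mathbb K^N,\ \|v\|=1\}$$

is convex.

If $\psi_{n,\mathbb K}(A)<1$, then $0\notin F$ by Lemma 2.1. The point $c\ne0$ of $F$ nearest the origin satisfies $\operatorname{Re}c^*f\ge\|c\|^2$ for all $f\in F$. Put $B=\sum_{k=1}^n\bar c_kA^k$. For $t>0$ and every unit vector $v$,

$$\|(I-tB)v\|^2\le1-2t\|c\|^2+t^2\|B\|^2.$$

The right side is less than 1 for small $t$. □

## 4. Counterexamples for general matrices

### 4.1. The main theorem

**THEOREM 4.1.** *For both $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$, the nonsingular matrix*

$$A=\begin{pmatrix}1&1&0&0\\0&-1&2&0\\0&0&1&1\\0&0&0&-1\end{pmatrix}$$

*satisfies $\psi_{3,\mathbb K}(A)<\varphi_{3,\mathbb K}(A)=1$.*

*Proof.* We have

$$A^2=\begin{pmatrix}1&0&2&0\\0&1&0&2\\0&0&1&0\\0&0&0&1\end{pmatrix},\qquad A^3=\begin{pmatrix}1&1&2&2\\0&-1&2&-2\\0&0&1&1\\0&0&0&-1\end{pmatrix}.$$

Thus $\operatorname{Re}v^*A^2v=|v_1+v_3|^2+|v_2+v_4|^2$, which vanishes only when $v=(x,y,-x,-y)^T$. For such $v$,

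$$v^*Av=2\left(|x|^2-|y|^2+\bar xy-\bar yx\right),\qquad v^*A^2v=0,\qquad v^*A^3v=-2\bar yx. \tag{6}$$

If all three vanish, then $xy=0$ and $|x|=|y|$, so $v=0$. By Lemma 2.1, $\psi_{3,\mathbb K}(A)<1$.

The choices $(x,y)=(1,0)$ and $(0,1)$ in (6) give the triples $(2,0,0)$ and $(-2,0,0)$, whose sum is zero. By Lemma 2.2, $\varphi_{3,\mathbb K}(A)=1$. □

### 4.2. Larger restart lengths

Theorem 4.1 completes the proof of (3). The same steps work in higher degree once we arrange for a suitable power of $A$ to have the block form of $A^2$ above.

**THEOREM 4.2.** *Let $n\ge3$ and $m=\lfloor n/2\rfloor+1$. There is a nonsingular $A\in\mathbb R^{2m\times2m}$ such that $\psi_{n,\mathbb K}(A)<\varphi_{n,\mathbb K}(A)=1$ for both $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$.*

*Proof.* Let $R$ be the $m\times m$ cyclic shift, $Re_j=e_{j+1}$ with indices modulo $m$. Let $\mathbf 1$ be the vector of ones and $G=\mathbf 1e_1^*$. Define $A$ by the case $k=1$ of

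$$A^k=\begin{pmatrix}R^k&\frac{2k}{m}R^k+R^kG-GR^k\\0&R^k\end{pmatrix}.$$

The formula for all $k\ge1$ follows by induction. Since $R^m=I$, we have $A^m=\begin{pmatrix}I&2I\\0&I\end{pmatrix}$. As before, $v^*A^mv=0$ forces $v=\begin{pmatrix}x\\-x\end{pmatrix}$ with $x\in\mathbb K^m$. For such $v$,

$$v^*A^kv=2\left(1-\frac km\right)x^*R^kx-x^*(R^kG-GR^k)x. \tag{7}$$

Sum (7) over $x=e_1,\dots,e_m$. A commutator has trace zero, and $\operatorname{trace}R^k=0$ unless $m$ divides $k$. The sum therefore vanishes for $1\le k\le2m-1$. Since $n\le2m-1$, Lemma 2.2 gives $\varphi_{n,\mathbb K}(A)=1$.

Now suppose that $v\ne0$ satisfies (5). Since $m\le n$, it has the form above with $x\ne0$. Subtracting (7) at $k+m$ from (7) at $k$ gives $x^*R^kx=0$ for $1\le k\le n-m$. If $n$ is odd, this range is $1\le k\le m-1$. If $n$ is even, the range ends at $m-2\ge1$, and the missing case follows from $x^*R^{m-1}x=\overline{x^*Rx}=0$.

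As $\sum_{k=0}^{m-1}R^k=\mathbf 1\mathbf 1^*$, we obtain $|x^*\mathbf 1|^2=\|x\|^2\ne0$. Using $R^kG=G$, equation (7) now reads

$$(x^*\mathbf 1)\,(e_1^*x-e_1^*R^kx)=0,\qquad 1\le k\le m-1.$$

Hence all entries of $x$ are equal, so $x^*Rx=\|x\|^2\ne0$. This contradicts $x^*Rx=0$, and Lemma 2.1 gives $\psi_{n,\mathbb K}(A)<1$. □

## 5. Observations and open questions

1. As in [1], the equality $\varphi_{n,\mathbb K}(A)=1$ concerns a single cycle: every fixed polynomial fails to reduce the norm of some residual. It does not exclude convergence over several cycles. Indeed, $(I-A^2)^2=0$ in Theorem 4.1. The example of [1] has the same feature, since its eigenvalues are real and nonzero, so that $I-tA^2$ has spectral radius less than 1 for small $t>0$.

2. Continuity of the two values is used in [1, §5] to obtain a set of positive measure on which $\psi_{3,\mathbb R}<\varphi_{3,\mathbb R}$. Moving slightly beyond $\omega=2$ gives such a set on which $\varphi_3$ also remains equal to 1.

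**THEOREM 5.1.** *There is a nonempty open set of nonsingular matrices in $\mathbb R^{4\times4}$ on which $\psi_{3,\mathbb K}<\varphi_{3,\mathbb K}=1$ for both $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$.*

*Proof.* By compactness of the unit sphere, the absence of nonzero solutions of (5) is an open condition on the matrix. By Theorem 4.1 and Lemma 2.1, we can therefore fix $\omega>2$ such that all matrices near $A=A(\omega,1)$ are nonsingular and have $\psi_{3,\mathbb K}<1$. The square and cube of this $A$ are the matrices displayed in §4.1, with each entry $\pm2$ replaced by $\pm\omega$.

For $c\in\mathbb R^3$ let $B=c_1A+c_2A^2+c_3A^3$. With $u=e_1-e_3$ and $w=e_2-e_4$,

$$\operatorname{trace}B=4c_2,\qquad u^*Bu+w^*Bw=(4-2\omega)c_2.$$

Suppose that $B+B^*$ is positive semidefinite. Both numbers are then nonnegative, so $c_2=0$. Thus $B+B^*$ has trace zero and vanishes. Since $B$ is real and triangular, $B=0$. Its entries $B_{13}=\omega c_3$ and $B_{11}=c_1+c_3$ then give $c=0$.

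Consequently $B+B^*$ has a negative eigenvalue for every unit vector $c$. By compactness, this remains true when $A$ is replaced by any sufficiently close real matrix $\tilde A$. Hence $\|p(\tilde A)\|\ge1$ for every real $p\in\pi_3$. The same bound holds for complex $p$, because taking the entrywise real part of a matrix does not increase its norm. □

3. The proof of Theorem 4.1 does not measure the gap $\varphi_3-\psi_3$. For examples with a large gap, see [10].

4. Two questions are not settled here. The first is whether, for even $n\ge4$, the order $n+2$ in Theorem 4.2 can be lowered to $n+1$. The second is whether $\psi_{n,\mathbb K}=\varphi_{n,\mathbb K}$ always holds for the matrices of Theorem 3.2. Partial results for Jordan blocks are given in [9].

## 6. Conclusions

The theorem of Faber, Joubert, Knill, and Manteuffel follows from the three formulas (6) for one small integer matrix. No single nonzero vector makes all three quadratic forms vanish, so GMRES(3) converges. The values at two vectors cancel, so no fixed residual polynomial of degree at most 3 is a strict contraction. The same reasoning gives real examples for every restart length $n\ge3$.

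## REFERENCES

[1] V. Faber, W. Joubert, E. Knill, and T. Manteuffel, *Minimal residual method stronger than polynomial preconditioning*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 707–729.

[2] V. Faber, J. Liesen, and P. Tichý, *Properties of worst-case GMRES*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1500–1519; preprint version arXiv:1302.5535.

[3] V. Faber, J. Liesen, and P. Tichý, *Matrix best approximation in the spectral norm*, arXiv:2506.09687, 2025.

[4] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[5] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[6] T. Kailath and A. H. Sayed, *Displacement structure: Theory and applications*, SIAM Rev., 37 (1995), pp. 297–386.

[7] J. W. McLean and H. J. Woerdeman, *Spectral factorizations and sums of squares representations via semidefinite programming*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 646–655.

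[8] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[9] P. Tichý, J. Liesen, and V. Faber, *On worst-case GMRES, ideal GMRES, and the polynomial numerical hull of a Jordan block*, Electron. Trans. Numer. Anal., 26 (2007), pp. 453–473.

[10] K.-C. Toh, *GMRES vs. ideal GMRES*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 30–36.
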